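\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{example}[theorem]{\bf Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The speed of convergence in Brudno's theorem for smooth $\Z^d$ actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $d\ge2$. Consider a $C^{1+\beta}$ action of $\Z^d$ on a compact manifold, an arbitrary ergodic Borel probability measure and a finite partition. We prove that, up to an arbitrarily small fixed fraction of errors, the name of almost every point on a cube of side $n$ has Kolmogorov complexity $o(n^d/(\log n)^{d-1})$. No better rate holds for all volume preserving $C^\infty$ actions. For real-analytic and Gevrey actions a power of $n$ is saved.

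These estimates, together with a summability property of the rate, give obstructions to smooth realization that apply to all invariant measures, singular or not. There is a $\Z^d$ subshift with only $2^{o(n)}$ patterns of side $n$, none of whose invariant measures has a $C^{1+\beta}$ model. There is also a uniquely ergodic $C^\infty$ action of $\Z^d$ with no real-analytic model on any compact manifold.
\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 37A35, 68Q30, 37C85, 37C40, 37B10.\\
\medskip
{\bf Keywords.} Brudno's theorem, Kolmogorov complexity, commuting diffeomorphisms, slow entropy, smooth realization.
\end{flushleft}

\section{Introduction}

Brudno \cite{Br} identified the entropy of an ergodic process with the Kolmogorov complexity per symbol of almost every trajectory. After work of Simpson \cite{Sim} on topological entropy, Fuda and Tonozaki \cite{FT} extended the theorem to all ergodic measures on $\Z^d$ subshifts. Alpeev \cite{Al} extended it to computable amenable groups.

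An action of $\Z^d$ by diffeomorphisms of a compact manifold has zero entropy when $d\ge2$. For such an action these theorems say only that the complexity of an orbit on a cube of side $n$ is $o(n^d)$. Much more is known about the number of patterns. Katok and Thouvenot \cite{KT} showed that $2^{O(n)}$ patterns describe most orbits up to a small fraction of errors. One might therefore expect the complexity to be $O(n)$, as it is for toral automorphisms. However, a diffeomorphism contains an infinite amount of information, and an orbit can read some of it. We determine how much it can read. Put
$$
 \rr(n):=\frac{n^d}{(\log n)^{d-1}} .
$$

\medskip
\noindent{\bf Theorem \ref{main} (Speed in Brudno's theorem for smooth actions)}
{\it Let $d\ge2$.
\begin{enumerate}
\item[(1)] Let $\mu$ be an ergodic measure of a $C^{1+\beta}$ action of $\Z^d$ on a compact manifold. For every finite partition $P$ and every $\eps>0$,
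$$
 \lim_{n\to\infty}\frac{\K_\eps(P_n(x))}{\rr(n)}=0,\quad \mu\text{-a.e. }x .
$$
For every sequence with $n_{i+1}\ge n_i^2\ge4$, these ratios are summable along $(n_i)$ for $\mu$-a.e.\ $x$.
\item[(2)] For every positive sequence $\theta_n\to0$ there are a uniquely ergodic volume preserving $C^\infty$ action on a closed manifold of dimension $d+4$ and a finite partition $P$ such that almost every $x$ satisfies $\K_{\eps_0}(P_n(x))\ge\theta_n\rr(n)$ for infinitely many $n$.
\end{enumerate}}

Here $P_n(x)$ is the name of $x$ on the cube $\Lambda_n=(-n,n)^d\cap\Z^d$, $\K_\eps(w)$ is the least Kolmogorov complexity of a pattern that differs from $w$ in a fraction at most $\eps$ of the sites, and $\eps_0=4^{-d}/2$. The tolerance $\eps$ lets us treat all measurable partitions, so that the bound is invariant under isomorphism. It can be dropped for partitions with thin boundary (Remark \ref{exact}).

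The rate depends on the regularity. For Lipschitz actions on spaces of finite box dimension the bound is $O(\rr(n))$, and a subshift attains it along a subsequence. For actions of Gevrey order $s\ge1$ in dimension $m$ the bound is $O(n^{d-d(d-1)/(sm+d)})$. The case $s=1$ is the real-analytic one. For $s>1$ and $m\ge d+4$ the exponent is correct up to replacing $m$ by $m-d-3$.

These facts bear on the realization problem, which asks which measure preserving systems come from smooth ones (see \cite{FW}). For one transformation and a smooth positive density, a counterexample of zero entropy was recently given in \cite{OA}. If singular measures are allowed, every ergodic transformation of finite entropy is realized by a toral automorphism \cite{LT}, so regularity plays no role. For $d\ge2$ and arbitrary measures, the classical obstruction is the bound $2^{O(n)}$ of \cite{KT}; see also \cite{Ho,KKW}. That bound uses only the Lipschitz property. We show that even $2^{o(n)}$ patterns do not suffice for a $C^{1+\beta}$ model, and that a $C^\infty$ action need not have an analytic model.

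Section 2 collects definitions and standard facts. Section 3 contains the proofs. The smooth examples use approximation by conjugation \cite{AK}, in the Baire category form of \cite{FH,GW}. The bound for $C^{1+\beta}$ actions comes from reconstructing an orbit row by row. The cost of a row is governed by the small singular values of a difference operator, and we count these by a determinant, as in the proof of log-H\"older continuity of the density of states by Craig and Simon \cite{CS}. The analytic bound uses the approximation of function classes of Kolmogorov and Tikhomirov \cite{KTi}. Section 4 gives the application to realization.

\section{Some Preliminaries}

Throughout, $d\ge2$, logarithms have base $2$, and $e_1,\dots,e_d$ is the standard basis of $\Z^d$. We keep the notation $\Lambda_n$, $\rr(n)$, $\eps_0$ of the introduction and set
$$
 \gamma(x):=d-\frac{d(d-1)}{x+d},\qquad x>0 .
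$$
The function $\gamma$ is strictly increasing and smaller than $d$. The letter $C$ denotes constants that may change from line to line. They may depend on the system and on the data fixed in a proof, but not on the scale or on the point.

\subsection{Actions and their regularity}

Let $\mathcal T=(T^g)_{g\in\Z^d}$ be an action by homeomorphisms of a compact metric space $X$. An \emph{ergodic measure} is an ergodic invariant Borel probability measure. A \emph{finite partition} is a Borel map $P:X\to\Sigma$ to a finite set, and
$$
 P_n(x):=(P(T^gx))_{g\in\Lambda_n}\in\Sigma^{\Lambda_n}.
$$
We use the pointwise ergodic theorem along $(\Lambda_n)$ for $L^1$ functions and the ergodic decomposition; see \cite{Ke}.

\begin{definition}[Regularity]
The action is \emph{Lipschitz} if for some integer $\ell\ge1$ every $T^{\pm e_i}$ is $2^\ell$-Lipschitz. The space $X$ has \emph{finite box dimension} if its $2^{-t}$-separated subsets have at most $2^{Ct}$ points for all $t\ge1$.

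Manifolds are compact and may have boundary. An action is $C^{1+\beta}$, where $0<\beta\le1$, if every $T^g$ has a $\beta$-H\"older derivative. An action on a real-analytic manifold is \emph{Gevrey of order $s\ge1$} if, in analytic charts, every $T^g$ locally satisfies bounds $|\partial^\kappa T^g|\le C^{|\kappa|+1}(\kappa!)^s$ for all multi-indices $\kappa$. Order $1$ means real-analytic.
\end{definition}

\subsection{Kolmogorov complexity}

As in \cite{FT}, the complexity $\K(w)$ of $w\in\Sigma^{\Lambda_n}$ is the prefix complexity of the string obtained by reading $w$ in a fixed computable order. We need two standard facts \cite{LV}. First, at most $2^{k+1}$ patterns on $\Lambda_n$ have complexity less than $k$. Second, if a fixed algorithm recovers $w$ from a binary string of length $k$, then $\K(w)\le2k+C$.

\begin{definition}[Complexity with errors]
Let $d_H(w,w')$ be the fraction of sites at which $w$ and $w'$ differ. We set
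$$
 \K_\eps(w):=\min\{\K(w'):w'\in\Sigma^{\Lambda_n},\ d_H(w,w')\le\eps\}.
$$
\end{definition}

The next lemma reduces the description of a name to that of an approximate orbit.

\begin{lemma}\label{lusin}
Let $\mu$ be ergodic, $P$ a finite partition and $\eps>0$. There are $\delta>0$ and a map $\tilde P:X\to\Sigma$ with the following property. For $\mu$-a.e.\ $x$ and all large $n$, if $\dist(y_g,T^gx)\le\delta$ for all $g\in\Lambda_n$, then
$$
 \K_\eps(P_n(x))\le\K\big((\tilde P(y_g))_{g\in\Lambda_n}\big).
$$
\end{lemma}
\pf By Lusin's theorem, $P$ is continuous on a nonempty compact set $F$ with $\mu(F)>1-\eps$. Choose $\delta$ so that points of $F$ at distance at most $2\delta$ have the same symbol. Let $\tilde P(y)$ be the symbol of a point of $F$ nearest to $y$. Then $\tilde P(y_g)=P(T^gx)$ whenever $T^gx\in F$. Apply the ergodic theorem to $1_F$.
\epf

\subsection{The horocycle flow}

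Fix a quotient $Y$ of $\mathrm{PSL}_2(\R)$ by a cocompact lattice acting on the right. It is a closed analytic manifold of dimension $3$. The geodesic flow $G_t$ and the horocycle flow $H_t$ are left multiplication by
$\left(\begin{smallmatrix}e^{t/2}&0\\0&e^{-t/2}\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$.
They preserve the normalized Haar measure $\vol$, and
\begin{equation}\label{comm}
 G_aH_b=H_{e^ab}G_a .
\end{equation}

\begin{theorem}[Furstenberg]\label{furst}
For every continuous function $\varphi$ on $Y$, the averages $\frac1t\int_0^t\varphi(H_by)\,db$ converge to $\int\varphi\,d\vol$ as $t\to\infty$, uniformly in $y$.
\end{theorem}
\pf See \cite{Fu}. \epf

\section{Relation between regularity and Kolmogorov complexity}

In part (1) of each of the next three theorems, $\mu$ is any ergodic measure, $P$ is any finite partition, and $\eps>0$ is arbitrary.

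\begin{theorem}[Speed in Brudno's theorem for smooth actions]\label{main}\leavevmode
\begin{enumerate}
\item[(1)] For a $C^{1+\beta}$ action on a compact manifold,
\begin{equation}\label{littleo}
 \K_\eps(P_n(x))=o(\rr(n)),\quad\mu\text{-a.e. }x .
\end{equation}
Moreover, for every sequence of integers with $n_{i+1}\ge n_i^2\ge4$,
\begin{equation}\label{sum}
 \sum_i\frac{\K_\eps(P_{n_i}(x))}{\rr(n_i)}<\infty,\quad\mu\text{-a.e. }x .
\end{equation}
\item[(2)] Let $0<\theta_n\to0$. There are a free, minimal, uniquely ergodic, volume preserving $C^\infty$ action on $\T^{d+1}\times Y$ and a finite partition $P$ such that almost every $x$ satisfies $\K_{\eps_0}(P_n(x))\ge\theta_n\rr(n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lipschitz actions]\label{lip}\leavevmode
\begin{enumerate}
\item[(1)] For a Lipschitz action on a compact space of finite box dimension, $\K_\eps(P_n(x))=O(\rr(n))$ for $\mu$-a.e.\ $x$.
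\item[(2)] There is such an action, namely a subshift with its alphabet partition, in which every point satisfies $\K_{\eps_0}(P_n(x))\ge\rr(n)/8$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Analytic and Gevrey actions]\label{gev}\leavevmode
\begin{enumerate}
\item[(1)] For an action of Gevrey order $s\ge1$ on a compact manifold of dimension $m$, $\K_\eps(P_n(x))=O(n^{\gamma(sm)})$ for $\mu$-a.e.\ $x$.
\item[(2)] Let $s>1$, let $k\ge1$ be an integer and let $0<\theta_n\to0$. There are a free, minimal, uniquely ergodic, volume preserving action of Gevrey order $s$ on $\T^{d+k}\times Y$ and a finite partition $P$ such that almost every $x$ satisfies $\K_{\eps_0}(P_n(x))\ge\theta_nn^{\gamma(sk)}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem of \cite{FT} gives $o(n^d)$ in all three cases. Sublinear orbit complexity of a single map was studied by Galatolo \cite{Ga}. By (\ref{sum}), ``infinitely many $n$'' cannot be replaced by ``all large $n$'' in Theorem \ref{main}(2), for instance when $\theta_n=1/\log\log n$. We do not know whether the exponent in Theorem \ref{gev}(1) is close to optimal when $s=1$.
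\end{remark}

We prove the lower bounds first and then the upper bounds.

\subsection{Lower bounds}

Our subshifts are $d$-dimensional analogues of the generalized Morse systems of Keane \cite{Kea}, with randomly chosen blocks.

\begin{lemma}\label{morse}
Let $1/j\le\theta_j\le1$ for $j\ge1$. There are a subshift $S\subset\{0,1\}^{\Z^d}$ and integers $n_j$, with $n_1=2$ and $n_{j+1}\ge n_j^2$, such that the following hold.
\begin{enumerate}
\item[(a)] If $n_j\le a<n_{j+1}$, then $S$ has at most $a^d\,2^{C\theta_j^{1/d}a}$ patterns on a cube of side $a$.
\item[(b)] For all large $j$ and all $\omega\in S$, we have $\K_{\eps_0}(\omega\upharpoonright\Lambda_{n_{j+1}})\ge\theta_j\rr(n_{j+1})/8$.
\end{enumerate}
\end{lemma}
\pf Define recursively
$$
 h_j:=(\theta_jn_j^d)^{1/(d-1)},\qquad L_j:=2^{\lceil h_j\rceil},\qquad n_{j+1}:=n_jL_j .
$$
Since $n_j\ge j$, we have $h_j\ge n_j$. Hence $n_j^2\le n_{j+1}\le L_j^2$.

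Let $A_1$ be any binary block of side $n_1$. Given a block $A_j$ of side $n_j$, form $A_{j+1}$ as a cubical array of $L_j^d$ blocks, each equal to $A_j$ or to its complement $\bar A_j$. Make these choices independently with probability $1/2$. The distance $d_H$ from $A_{j+1}$ to a fixed block is then the mean of $L_j^d$ independent variables in $[0,1]$ with expectation $1/2$. By Hoeffding's inequality it lies outside $(1/4,3/4)$ with probability at most $2e^{-L_j^d/8}$.

Put $n=n_{j+1}$. The patterns on $\Lambda_n$ of complexity less than $L_j^d/8$ contain altogether at most $2^{L_j^d/8+1}L_j^{2d}$ blocks of side $n$. So for large $j$ we can fix $A_{j+1}$ so that both it and $\bar A_{j+1}$ are at distance greater than $1/4$ from all these blocks. For the other $j$ we make any choice.

Let $S$ be the set of configurations which, for every $j$, are tiled by copies of $A_j$ and $\bar A_j$ along a coset of $n_j\Z^d$. It is a decreasing intersection of nonempty compact invariant sets, so it is a subshift.

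The cube $\Lambda_n$ has side $2n-1$, so it contains a complete tile of side $n$. Thus $\omega\upharpoonright\Lambda_n$ differs from every pattern of complexity less than $L_j^d/8$ in more than $n^d/4\ge\eps_0|\Lambda_n|$ sites. Since $h_j\le\log n$,
$$
 L_j^d=\frac{n^d}{n_j^d}=\frac{\theta_jn^d}{h_j^{d-1}}\ge\theta_j\rr(n).
$$
This proves (b).

A pattern of side $a$ is determined by its position in the grid of level $j$ and by at most $(3a/n_j)^d$ binary choices. It is also determined by its position in the grid of level $j+1$ and by at most $2^d$ binary choices. So the logarithm of the number of patterns is at most
$$
 d\log a+C\min\{(a/n_j)^d,h_j\}\le d\log a+C\frac a{n_j}h_j^{(d-1)/d}=d\log a+C\theta_j^{1/d}a .
$$
\epf

Give $S$ the usual metric, in which two configurations are $2^{-n}$-close when they agree on $\Lambda_n$. The shift is Lipschitz, and (a) gives finite box dimension. Taking $\theta_j=1$ proves Theorem \ref{lip}(2).

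For the smooth examples we divide $\Z^d$ into cells and attach a real number to each cell. The number changes only near the walls between cells, where the geodesic flow has made the change exponentially small. Inside a cell the geodesic flow expands the number and displays its digits. The next lemma says that these digits are hard to guess.

\begin{lemma}\label{digits}
There are a finite partition $Q:Y\to\Sigma$ with piecewise smooth boundary and a number $A_*\ge1$ with the following property. Let $A_0=1$ and $A_i\ge A_*A_{i-1}$ for $1\le i\le J$. Let $y_i\in Y$ and $\sigma_i\in\Sigma$, and let $\xi$ be a standard Gaussian variable. Then
$$
 \mathbb P\big(Q(H_{A_i\xi}\,y_i)=\sigma_i\ \text{for }1\le i\le J\big)\le16^{-J}.
$$
\end{lemma}
\pf Let $Q$ be generated by a finite cover by small balls. Put
$$
 Z_\sigma:=\{H_ty:y\in\overline{Q^{-1}(\sigma)},\ |t|\le1\}.
$$
This compact set lies in a thin tube around an arc of bounded length, so we may assume $\vol(Z_\sigma)<1/64$. Apply Theorem \ref{furst} to continuous majorants of the functions $1_{Z_\sigma}$. We get $A_*$ such that every horocycle arc of length at least $A_*$ spends a fraction at most $1/64$ of its time in each $Z_\sigma$.

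Fix an interval of length $1$. We claim that its points satisfying the first $i$ conditions are covered by intervals of length $1/A_i$ with total length at most $32^{-i}$. Let $I$ be an interval of stage $i-1$. Cover it by consecutive intervals of length $1/A_i$ whose union $I'$ satisfies $|I|\le|I'|\le2|I|$. If one of them contains a point satisfying the $i$th condition, it lies in $\{t:H_{A_it}y_i\in Z_{\sigma_i}\}$. Since $A_i|I'|\ge A_*$, such intervals have total length at most $|I'|/64\le|I|/32$. This proves the claim.

The maxima of the Gaussian density on the intervals $[c,c+1]$, $c\in\Z$, have sum less than $2$. Finally, $2\cdot32^{-J}\le16^{-J}$ for $J\ge1$.
\epf

We treat the $C^\infty$ and Gevrey cases together. Fix $k\ge1$, and let
$$
 \varpi(x)=\log(1+x),\ \ \mathsf f(n)=\rr(n)\qquad\text{or}\qquad
 \varpi(x)=x^{1/s},\ \ \mathsf f(n)=n^{\gamma(sk)}\quad(s>1).
$$
Let $\mathcal E$ be the Fr\'echet space of real functions on $\T^{d+k}$ for which all the norms
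$$
 \|\varphi\|_\rho:=\sum_\kappa|\hat\varphi(\kappa)|\,e^{\rho\varpi(|\kappa|)},\qquad\rho>0,
$$
are finite. Here $|\kappa|$ is the $\ell^1$ norm. In the first case $\mathcal E=C^\infty(\T^{d+k})$. In the second case its elements are Gevrey of order $s$. Since $\varpi$ is increasing and subadditive, the norms are submultiplicative. Multiplication, exponentiation and translation are therefore continuous operations on $\mathcal E$.

By (\ref{comm}), the maps
$$
 [\alpha,a,b]:(u,y)\longmapsto(u+\alpha,\,H_{b(u)}G_{a(u)}y),\qquad\alpha\in\T^{d+k},\ a,b\in\mathcal E,
$$
form a group of volume preserving diffeomorphisms of $\T^{d+k}\times Y$ of the required regularity. It is a topological group for the topology of $\T^{d+k}\times\mathcal E\times\mathcal E$. For $\alpha=(\alpha_1,\dots,\alpha_d)\in(\T^{d+k})^d$, let $\mathcal R_\alpha$ be the action $R_\alpha^g=[g\cdot\alpha,0,0]$, where $g\cdot\alpha=\sum g_i\alpha_i$. Identify an action with its $d$ generators and put
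$$
 \mathcal A:=\overline{\{F\mathcal R_\alpha F^{-1}:F=[0,a,b],\ \alpha\in(\T^{d+k})^d\}} .
$$
Commutation is a closed condition, so $\mathcal A$ consists of $\Z^d$ actions. It is completely metrizable. Every nonempty open subset of $\mathcal A$ contains an action
\begin{equation}\label{rational}
 F_0\mathcal R_{\alpha^0}F_0^{-1},\qquad F_0=[0,a^0,b^0],\qquad q\alpha^0=0\ \text{ for some integer }q\ge1 .
\end{equation}

\begin{lemma}\label{ue}
The free, minimal, uniquely ergodic actions form a residual subset of $\mathcal A$.
\end{lemma}
\pf Fix a continuous function $\varphi$ on $\T^{d+k}\times Y$ and $\eta>0$. Consider the actions for which some average $|\Lambda_n|^{-1}\sum_{g\in\Lambda_n}\varphi\circ T^g$ is at uniform distance less than $\eta$ from $\int\varphi\,d\vol$. They form an open set, and we show that it is dense.

Start from (\ref{rational}). The map $F_t=[0,0,t\sin(2\pi qu_1)]$, $t>0$, commutes with $\mathcal R_{\alpha^0}$. For every continuous $\varphi'$ we have, uniformly in $y$,
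\begin{equation}\label{graph}
 \int_{\T^{d+k}}\varphi'(F_t(u,y))\,du\longrightarrow\int\varphi'\,d\vol\qquad(t\to\infty).
\end{equation}
Indeed, it suffices to take $\varphi'=\varphi_1(u)\varphi_2(y)$. The left side is then $\int p(b)\varphi_2(H_{tb}y)\,db$, where $p\in L^1(\R)$ is the density of the image of $\varphi_1du$ under $u\mapsto\sin(2\pi qu_1)$. Approximate $p$ by step functions and use Theorem \ref{furst}.

Apply (\ref{graph}) to $\varphi'=\varphi\circ F_0$, and fix $t$ so that the error is less than $\eta/2$. Let $\alpha$ generate a dense subgroup of $\T^{d+k}$. The averages of $\varphi$ for $(F_0F_t)\mathcal R_\alpha(F_0F_t)^{-1}$ converge uniformly to the integrals on the left of (\ref{graph}). This action tends to (\ref{rational}) as $\alpha\to\alpha^0$, which proves density.

Intersecting over countably many $\varphi$ and $\eta$, we find that generically $\vol$ is the only invariant probability measure. It has full support, so the action is minimal. Finally, for each $g\ne0$ the condition $g\cdot\alpha\ne0$ is open and dense.
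\epf

\begin{lemma}\label{generic}
Let $P(u,y):=Q(y)$ and $0<\theta_n\to0$. For a residual set of actions in $\mathcal A$, almost every $x$ satisfies $\K_{\eps_0}(P_n(x))\ge\theta_n\mathsf f(n)$ for infinitely many $n$.
\end{lemma}
\pf Let $\mathcal V_j$ be the set of actions such that, for some $n\ge j$,
$$
 \vol\{x:\K_{\eps_0}(P_n(x))\ge\theta_n\mathsf f(n)\}>1-2^{-j}.
$$
The boundary of $P$ is null, so the probability of each pattern depends continuously on the action. Hence $\mathcal V_j$ is open. By the Borel--Cantelli lemma, it suffices to prove that $\mathcal V_j$ meets every nonempty open set $\mathcal U\subset\mathcal A$.

Choose an action (\ref{rational}) in $\mathcal U$. There are $\rho,\eta>0$ such that $F_0\mathcal SF_0^{-1}\in\mathcal U$ whenever the generators $[\alpha_i,a_i,b_i]$ of $\mathcal S\in\mathcal A$ satisfy
\begin{equation}\label{nbhd}
 \dist(\alpha_i,\alpha_i^0)<\eta,\qquad\|a_i\|_\rho<\eta,\qquad\|b_i\|_\rho<\eta .
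\end{equation}

\emph{Step 1: fixed choices.} Let $\chi$ be a function on $\R^d$ supported in $(0,1)^d$ and equal to $1$ on $[\frac1{10},\frac9{10}]^d$. Let $\zeta$ be a $\Z^d$-periodic function with
$$
 \zeta=-1\ \text{ outside }[\tfrac15,\tfrac45]^d+\Z^d,\qquad\zeta(v)=v_1\ \text{ on }[\tfrac14,\tfrac34]^d .
$$
We take both of Gevrey order $s'>1$, with $s'<s$ in the Gevrey case \cite[Chapter I]{Hor}. Their Fourier transforms are $O(\exp(-c|x|^{1/s'}))$ for some $c>0$. We regard $\zeta$ as a function on $\T^{d+k}$ that depends on the first $d$ coordinates. Fix $\lambda>0$ and then an integer $\tau\ge1$ such that
\begin{equation}\label{lambda}
 \lambda\max_i\|(\partial_i\zeta)(q\,\cdot)\|_\rho<\eta,\qquad e^{\lambda\tau-2\|a^0\|_\infty}\ge A_* .
\end{equation}
From now on $D\to\infty$ is an integer parameter, and constants do not depend on $D$.

\emph{Step 2: a random function.} Choose distinct primes $p_1,\dots,p_k\in(D,2^kD]$ and put $p=p_1\cdots p_k$. The point $z_0=(1/p_1,\dots,1/p_k)\in\T^k$ has order $p$. Define
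$$
 \xi(z):=p^{-1/2}\sum_{0\le\kappa_l<p_l}\big(X_\kappa\cos2\pi\kappa\cdot z+X'_\kappa\sin2\pi\kappa\cdot z\big),\qquad z\in\T^k,
$$
with independent standard Gaussian coefficients. The covariance of $\xi(z)$ and $\xi(z')$ is $p^{-1}\sum_\kappa\cos2\pi\kappa\cdot(z-z')$. So for every $z$ the variables $\xi(z+iz_0)$, $0\le i<p$, are independent standard Gaussians.

Let $L=\lfloor D^{k/d}\rfloor$. Let $B$ be the $k\times d$ matrix with entries in $[0,1)$ whose $i$th column is $L^{i-1}z_0$ modulo $\Z^k$. Since $L^d\le p$, for every $z$ the variables
\begin{equation}\label{indep}
 \xi(z+Bc),\qquad c\in\{0,\dots,L-1\}^d,
\end{equation}
are independent standard Gaussians. Define a function on $\T^d\times\T^k$ by
$$
 \Theta(v,z):=\sum_{c\in\Z^d}\chi(v-c)\,\xi(z-B(v-c)).
$$

Suppose for a moment that $\xi$ is replaced by $e^{2\pi i\kappa\cdot z}$. The Fourier coefficients of $\Theta$ are then $\hat\chi(\kappa'+B^{\top}\kappa)$, at the frequencies $(\kappa',\kappa)$ with $\kappa'\in\Z^d$. By subadditivity,
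$$
 \varpi(q|(\kappa',\kappa)|)\le q\,\varpi(|\kappa'+B^{\top}\kappa|)+q(d+1)\,\varpi(|\kappa|).
$$
The decay of $\hat\chi$ gives $\|\Theta(q\,\cdot)\|_\rho\le Ce^{C\varpi(|\kappa|)}$, and likewise for every other value of $\rho$. Summing over $\kappa$, we see that the random function $\Theta(q\,\cdot)$ belongs to $\mathcal E$ and that, for some constant $C_1>0$,
\begin{equation}\label{norm}
 \mathbb E\,\|\Theta(q\,\cdot)\|_\rho\le C\sqrt p\,e^{C\varpi(D)}\le e^{C_1\varpi(D)} .
\end{equation}

\emph{Step 3: the perturbation.} Let $N$ be the least multiple of $2\tau$ with $\lambda N\ge2C_1\varpi(D)$. Put
$$
 \alpha_i:=\alpha_i^0+\frac{(e_i,Be_i)}{qN},\qquad\psi(u):=\lambda N\zeta(qu),\qquad
 F(u,y):=(u,G_{\psi(u)}H_{\Theta(qu)}y).
$$
By (\ref{comm}), the generators of $F\mathcal R_\alpha F^{-1}$ are $[\alpha_i,a_i,b_i]$ with
$$
 a_i(u)=\psi(u+\alpha_i)-\psi(u),\qquad
 b_i(u)=e^{\psi(u+\alpha_i)}\big(\Theta(qu+q\alpha_i)-\Theta(qu)\big).
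$$
By (\ref{lambda}), $\|a_i\|_\rho\le\lambda\|(\partial_i\zeta)(q\,\cdot)\|_\rho<\eta$.

To bound $b_i$, write $qu=(v,z)$ and suppose $\zeta(v+e_i/N)\ne-1$. For $N\ge10$, both $v$ and $v+e_i/N$ lie in one cube $c+[\frac1{10},\frac9{10}]^d$. The quantity $z-B(v-c)$ does not change when $(e_i,Be_i)/N$ is added to $(v,z)$. Hence $\Theta(qu+q\alpha_i)=\Theta(qu)$. It follows that for all $u$
$$
 b_i(u)=e^{-\lambda N}\big(\Theta(qu+q\alpha_i)-\Theta(qu)\big).
$$
By (\ref{norm}), $\mathbb E\|b_i\|_\rho\le2e^{-C_1\varpi(D)}\to0$. So (\ref{nbhd}) holds with probability tending to $1$, and then
$$
 \mathcal T:=(F_0F)\mathcal R_\alpha(F_0F)^{-1}\in\mathcal U .
$$

\emph{Step 4: the names.} Put $n=NL$. Fix $(u,y)$ and consider the random point $x=F_0F(u,y)$. Write $qu=(v,z)$ with $v\in[0,1)^d$. For $c\in\{0,\dots,L-1\}^d$ let
$$
 \Delta_c:=\{g\in\Z^d:v+g/N-c\in[\tfrac14,\tfrac34)^d\}.
$$
These are disjoint cubes of side $N/2$ in $\Lambda_n$. Together they contain $(n/2)^d\ge2\eps_0|\Lambda_n|$ sites. For $g\in\Delta_c$, the $Y$-coordinate of $T^gx=F_0F(u+g\cdot\alpha,y)$ is
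$$
 H_{A_g\xi_c}\,y_g,\qquad\xi_c=\xi(z-Bv+Bc),\qquad
 A_g=\exp\big(a^0(u+g\cdot\alpha)+\lambda N(v_1-c_1)+\lambda g_1\big),
$$
where the point $y_g$ is not random. The $\xi_c$ are independent by (\ref{indep}). Also $A_g\ge e^{\lambda N/4-\|a^0\|_\infty}\ge A_*$ for large $D$.

Give each site coordinates $(i_1,\dots,i_d)\in[0,N/2)^d$ within its cube, and sort the sites of $\bigcup_c\Delta_c$ into classes according to $(i_1\bmod\tau,i_2,\dots,i_d)$. There are at most $N^d$ classes, each with
$$
 J:=\frac{NL^d}{2\tau}
$$
sites. Within one class and one cube, successive numbers $A_g$ have ratio at least $A_*$ by (\ref{lambda}). Fix $w\in\Sigma^{\Lambda_n}$. By Lemma \ref{digits} and independence, $P_n(x)$ agrees with $w$ on a given subset $I$ of a class with probability at most $16^{-|I|}$. If $d_H(P_n(x),w)\le\eps_0$, the two patterns agree on at least half of some class. Therefore
$$
 \mathbb P\big(d_H(P_n(x),w)\le\eps_0\big)\le N^d\,2^J\,16^{-J/2}=N^d2^{-J}.
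$$
Summing over the patterns of complexity less than $J/2$, we get
$$
 \mathbb P\big(\K_{\eps_0}(P_n(x))<J/2\big)\le2N^d2^{-J/2}\longrightarrow0 .
$$

This bound is uniform in $(u,y)$, and $F_0F$ preserves volume. By Fubini's theorem and Markov's inequality, for large $D$ some choice of $\xi$ gives $\mathcal T\in\mathcal U$ with $\K_{\eps_0}(P_n(x))\ge J/2$ on a set of volume greater than $1-2^{-j}$. Finally,
$$
 \frac J2=\frac{n^d}{4\tau N^{d-1}},\qquad N\asymp\varpi(D),\qquad n\asymp ND^{k/d}.
$$
So $N\asymp\log n$ in the $C^\infty$ case and $N\asymp n^{d/(sk+d)}$ in the Gevrey case. In both cases $J/2\asymp\mathsf f(n)$, which exceeds $\theta_n\mathsf f(n)$ for large $D$. Thus $\mathcal T\in\mathcal U\cap\mathcal V_j$.
\epf

Lemmas \ref{ue} and \ref{generic} and Baire's theorem give Theorem \ref{main}(2), with $k=1$, and Theorem \ref{gev}(2).

\subsection{Upper bounds}

Fix $\mu,P,\eps$, and take $\delta,\tilde P$ from Lemma \ref{lusin}. Each description below begins with $n$ and a bounded number of other integers, which cost $O(\log n)$ bits.

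\begin{lemma}\label{uplip}
For a Lipschitz action on a space of finite box dimension, $\K_\eps(P_n(x))=O(\rr(n))$ for $\mu$-a.e.\ $x$.
\end{lemma}
\pf Let $N\le n$ be large and put $t=(d\ell+1)N$. Number the points of a maximal $2^{-t}$-separated set $E$. The description contains a table of the symbols $\tilde P(T^hy)$ for $y\in E$ and $h\in[0,N)^d$. This costs $2^{CN}$ bits. For each $g\in N\Z^d\cap\Lambda_{2n}$, it also contains the number of a point $y\in E$ within $2^{-t}$ of $T^gx$. Then $\dist(T^hy,T^{g+h}x)\le2^{-N}\le\delta$. Lemma \ref{lusin} gives
$$
 \K_\eps(P_n(x))\le2^{CN}+CN(n/N)^d+C\log n .
$$
Take $N=\lfloor c\log n\rfloor$, with $c>0$ so small that $2^{CN}\le\sqrt n$.
\epf

\begin{lemma}\label{upgev}
For an action of Gevrey order $s\ge1$ on a manifold $M$ of dimension $m$, $\K_\eps(P_n(x))=O(n^{\gamma(sm)})$ for $\mu$-a.e.\ $x$.
\end{lemma}
\pf Choose finitely many analytic embeddings of $[0,1]^m$ in $M$ such that every point has a neighborhood inside one image. We call them charts. Split each chart into dyadic cubes so small that each $T^{e_i}$ maps each cube into a single chart, and fix such a chart. This gives finitely many maps $\Phi$ from cubes to $[0,1]^m$ with $|\partial^\kappa\Phi|\le C^{|\kappa|+1}(\kappa!)^s$.

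Let $t$ be a large integer. Subdivide further into dyadic cubes of side $h\asymp t^{1-s}$, with $Ct^{s-1}h\le1/4$. For $|\kappa|\le t$,
$$
 \frac{h^{|\kappa|}\,|\partial^\kappa\Phi|}{\kappa!}\le C(Ct^{s-1}h)^{|\kappa|}\le C4^{-|\kappa|}.
$$
On each small cube take the Taylor polynomial of degree less than $t$, in the variable rescaled to the unit cube. Round its coefficients to $2t$ binary places. The total error is at most $C(t+1)^m4^{-t}\le2^{-t}$. All these polynomials are described by $Ct^{m(s-1)}\cdot t^m\cdot t=Ct^{sm+1}$ bits.

Represent a point by a chart and a vector in $[0,1]^m$ with $t$ binary places. To apply $T^{e_i}$, evaluate the polynomial, round, and project to $[0,1]^m$. The error in $M$ is at most $C2^{-t}$ per step.

Put $t=(d\ell+1)N$ with $N\le n$. Include in the description the representation of $T^gx$, to precision $C2^{-t}$, for each $g\in N\Z^d\cap\Lambda_{2n}$. In at most $dN$ steps the decoder obtains every $T^gx$, $g\in\Lambda_n$, with error at most $C2^{-N}\le\delta/2$. It then rounds to a fixed finite grid in the charts, of mesh at most $\delta/2$ in $M$, on which $\tilde P$ is tabulated. Hence
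$$
 \K_\eps(P_n(x))\le CN^{sm+1}+CN(n/N)^d+C\log n .
$$
Take $N=\lceil n^{d/(sm+d)}\rceil$.
\epf

It remains to treat a $C^{1+\beta}$ action on a manifold $M$ of dimension $m$. Embed $M$ smoothly in a Euclidean space and use the Euclidean distance. Put $f=T^{e_1}$, and increase $\ell$ so that $\|Df\|\le2^\ell$. Let $\Pi_x$ be the orthogonal projection onto $T_xM$. For all sufficiently close $x,y\in M$, Taylor's formula gives
\begin{equation}\label{taylor}
 |\Pi_x(y-x)|\ge\tfrac12|y-x|,\qquad
 |fy-fx-D_xf\,\Pi_x(y-x)|\le C|y-x|^{1+\beta}.
\end{equation}

\begin{definition}[Stable interval]
Let $x_i=f^ix$ and $t>0$. An integer interval $[a,b]$ is \emph{$t$-stable at $x$} if
$$
 \sum_{i=a}^b|v_i|^2\le4^t\sum_{i=a}^{b-1}|v_{i+1}-D_{x_i}f\,v_i|^2
$$
for all vectors $v_i\in T_{x_i}M$ with $v_a=v_b=0$. Let $c_t(x,L)$ be the least number of $t$-stable intervals in a subdivision $0=i_0<i_1<\dots<i_c=L$.
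\end{definition}

Intervals of length $1$ are stable. Subintervals of a stable interval are stable, since vectors can be extended by zero. Stability is a closed condition on $x$, so $c_t(\cdot,L)$ is measurable. The next lemma shows that subdivision points cannot be frequent at many scales.

\begin{lemma}\label{det}
The functions $\varphi_j(x):=2^{-j}c_{2^j}(x,4^j)$ satisfy $\sum_{j\ge0}\int\varphi_j\,d\mu<\infty$.
\end{lemma}
\pf Fix $x$ and $L$. Define an operator $W$ on $\bigoplus_{i=1}^LT_{x_i}M$ by
$$
 (Wv)_i=v_i-D_{x_{i-1}}f\,v_{i-1},\qquad v_0:=0 .
$$
It is block triangular with identity blocks on the diagonal, so $\det W=1$. Also $\|W\|\le2^{\ell+1}$. Let $\nu(t)$ be the number of its singular values $\sigma$ that are less than $2^{-t}$. Since the product of all $mL$ singular values is $1$,
\begin{equation}\label{thouless}
 \int_0^\infty\nu(t)\,dt=\sum_\sigma\log^+\frac1\sigma=\sum_\sigma\log^+\sigma\le m(\ell+1)L .
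\end{equation}

Subdivide $[0,L]$ greedily into longest possible $t$-stable intervals. Each of them except the last becomes unstable when it is prolonged by one step. Taking every second one, we get at least $(c_t(x,L)-1)/2$ unstable intervals with disjoint interiors. For each such interval $[a,b]$ there is a vector $v$, supported in $(a,b)$, with $\|Wv\|<2^{-t}\|v\|$. The vector $Wv$ is supported in $(a,b]$. So these vectors are orthogonal, and so are their images. By the min-max principle,
$$
 c_t(x,L)-1\le2\nu(t).
$$
Since $\nu$ is nonincreasing, (\ref{thouless}) yields
\begin{equation}\label{scales}
 \sum_{j\ge0}2^j\big(c_{2^j}(x,L)-1\big)\le4m(\ell+1)L .
\end{equation}

Take $L=4^J$ and $j\le J$. A subdivision of $[0,L]$ into stable intervals induces one on each of its $4^{J-j}$ consecutive pieces of length $4^j$. Counting interior subdivision points gives
$$
 c_{2^j}(x,4^J)-1\ge\sum_{0\le i<4^{J-j}}\big(c_{2^j}(f^{i4^j}x,4^j)-1\big).
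$$
Insert this in (\ref{scales}), integrate, and divide by $4^J$. Since $\mu$ is $f$-invariant, we obtain
$$
 \sum_{j\le J}\Big(\int\varphi_j\,d\mu-2^{-j}\Big)\le4m(\ell+1).
$$
Let $J\to\infty$.
\epf

\begin{lemma}\label{rows}
There is $c>0$ with the following property. Let $j(n)$ be the largest integer with $2^{j(n)}\le c\log n$. For $\mu$-a.e.\ $x$ and all large $n$,
\begin{equation}\label{key}
 \frac{\K_\eps(P_n(x))}{\rr(n)}\le\frac C{\sqrt n}+\frac C{|\Lambda_{2n}|}\sum_{g\in\Lambda_{2n}}\varphi_{j(n)}(T^gx).
\end{equation}
\end{lemma}
\pf Fix an integer $A\ge d\ell+3$ with $(1+\beta)(A-\ell-4)\ge A$. Let $N=2^j$ be large, with $N^2\le n$, and put $t=AN$. Number the points of a maximal $2^{-t}$-separated set $E\subset M$. For $y\in M$ choose $\pi(y)\in E$ within $2^{-t}$ of $y$.

The lattice $N^2\Z\times N\Z^{d-1}$ has $N^{d+1}$ cosets. So for one of them the intersection $\Gamma$ with $\Lambda_{2n}$ satisfies
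\begin{equation}\label{coset}
 \sum_{g\in\Gamma}c_N(T^gx,N^2)\le N^{-d}\sum_{g\in\Lambda_{2n}}\varphi_j(T^gx).
\end{equation}
The \emph{row} at $g\in\Gamma$ is the sequence $x_i=f^iT^gx$, $0\le i\le N^2$. A sequence $(y_i)$ in $E$ is \emph{accurate} for this row if $|y_i-x_i|\le2^{2N-t}$ for all $i$. The decoder will find an accurate sequence for every row, in increasing order of $g_2$.

\emph{The description.} It specifies the coset and contains three tables. The first two list the pairs $(y,y')\in E^2$ that satisfy, respectively,
$$
 |y-fy'|\le2^{\ell+1-t}\qquad\text{and}\qquad|y-T^{Ne_2}y'|\le2^{(\ell+3)N-t}.
$$
The third lists $\tilde P(T^hy)$ for $y\in E$ and $h\in\{0\}\times[0,N)^{d-1}$. The tables cost $2^{CN}$ bits.

If $g-Ne_2\notin\Gamma$, the description gives all the points $\pi(x_i)$ of the row at $g$. They form an accurate sequence. These rows cost at most $Cn^{d-1}N$ bits in total.

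For every other row, it gives a subdivision of $[0,N^2]$ into $c_N(T^gx,N^2)$ intervals that are $N$-stable at $T^gx$. It also gives $\pi(x_i)$ at each subdivision point $i$, including $0$ and $N^2$. This costs at most $CNc_N(T^gx,N^2)$ bits.

\emph{Decoding a row.} Suppose an accurate sequence $(y_i')$ for the row at $g-Ne_2$ has been found. By the Lipschitz property,
\begin{equation}\label{rough}
 |T^{Ne_2}y_i'-x_i|\le2^{(\ell+2)N-t}.
\end{equation}
Using the tables, the decoder finds the lexicographically first sequence $(y_i)$ in $E$ such that
\begin{enumerate}
\item[(i)] $|y_{i+1}-fy_i|\le2^{\ell+1-t}$ for $0\le i<N^2$;
\item[(ii)] $|y_i-T^{Ne_2}y_i'|\le2^{(\ell+3)N-t}$ for $0\le i\le N^2$;
\item[(iii)] $y_i=\pi(x_i)$ at every subdivision point.
\end{enumerate}
The sequence $(\pi(x_i))$ has these properties, so the search succeeds.

We show that every solution is accurate. By (ii) and (\ref{rough}), $|y_i-x_i|\le2^{(\ell+4)N-t}$. The choice of $A$ gives $|y_i-x_i|^{1+\beta}\le2^{-t}$. Put $v_i=\Pi_{x_i}(y_i-x_i)$. Then
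$$
 v_{i+1}-D_{x_i}f\,v_i=\Pi_{x_{i+1}}\big((y_{i+1}-fy_i)+(fy_i-fx_i-D_{x_i}f\,v_i)\big).
$$
By (i) and (\ref{taylor}), this has norm at most $C2^{-t}$. At the subdivision points $|v_i|\le2^{-t}$, so the same bound holds, with another $C$, after these $v_i$ are replaced by $0$. Each interval of the subdivision is $N$-stable and has length at most $N^2$. Hence, for every $i$ and large $N$,
$$
 |y_i-x_i|\le2|v_i|\le CN2^{N-t}\le2^{2N-t}.
$$
So $(y_i)$ is accurate, and the errors do not accumulate from row to row.

\emph{The output.} Every site of $\Lambda_n$ can be written uniquely as $g+ie_1+h$ with $g\in\Gamma$, $0\le i<N^2$ and $h\in\{0\}\times[0,N)^{d-1}$. At this site the decoder writes $\tilde P(T^hy_i)$. We have
$$
 |T^hy_i-T^{g+ie_1+h}x|\le2^{d\ell N+2N-t}\le2^{-N}\le\delta .
$$
Lemma \ref{lusin} and (\ref{coset}) give
$$
 \K_\eps(P_n(x))\le2^{CN}+Cn^{d-1}N+CN^{1-d}\sum_{g\in\Lambda_{2n}}\varphi_j(T^gx).
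$$
Choose $c$ so small that $2^{CN}\le\sqrt n$ for $N\le c\log n$, and take $j=j(n)$. Then $N\asymp\log n$, and (\ref{key}) follows.
\epf

We can now finish the proof of Theorem \ref{main}(1). Put $\Phi_J=\sum_{j\ge J}\varphi_j$. For large $n$ we have $\varphi_{j(n)}\le\Phi_J$. By (\ref{key}) and the ergodic theorem,
$$
 \limsup_{n\to\infty}\frac{\K_\eps(P_n(x))}{\rr(n)}\le C\int\Phi_J\,d\mu,\quad\mu\text{-a.e. }x .
$$
By Lemma \ref{det} the right side tends to $0$ as $J\to\infty$. This proves (\ref{littleo}).

If $n_{i+1}\ge n_i^2$, the integers $j(n_i)$ are distinct. By Lemma \ref{det}, the integrals of the right sides of (\ref{key}) are summable along $(n_i)$. So the right sides are summable almost everywhere, which proves (\ref{sum}).

Lemmas \ref{uplip} and \ref{upgev} are the remaining parts of Theorems \ref{lip} and \ref{gev}. All three theorems are proved.

\begin{remark}[Exact complexity]\label{exact}
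{\rm Say that $P$ has \emph{thin boundary} if there is $b>0$ such that, for all $\eta>0$, the points within distance $\eta$ of a point with a different symbol have measure at most $C\eta^b$. For such $P$, Theorems \ref{main}(1) and \ref{lip}(1) hold with $\K$ in place of $\K_\eps$.

To see this, tabulate $P$ itself instead of $\tilde P$. The approximate orbits have error at most $2^{-N}\le n^{-c'}$ for some $c'>0$ and all large $n$. So for $2^i\le n<2^{i+1}$ a wrong symbol can occur only at a site $g\in\Lambda_{2^{i+1}}$ for which $T^gx$ is within $2^{-c'i}$ of a point with a different symbol. The expected number of these sites is at most $C2^{(d-bc')i}$. By Markov's inequality and the Borel--Cantelli lemma, almost every $x$ has $O(n^{d-bc'/2})$ wrong symbols. Each is corrected with $O(\log n)$ bits. This affects none of the conclusions.

The partition in Theorem \ref{main}(2) has thin boundary, and $\K\ge\K_{\eps_0}$. So for partitions with thin boundary, $o((\log n)^{1-d})$ is the optimal general speed in the theorem of \cite{FT} for smooth actions.}
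\end{remark}

\begin{example}[Commuting toral automorphisms]
{\rm Let $\Z^d$ act on $\T^m$ by integer matrices. The first $Cn$ binary digits of $x$ determine all $T^gx$, $g\in\Lambda_n$, to within $\delta/2$, and no table for the maps is needed. By Lemma \ref{lusin}, $\K_\eps(P_n(x))=O(n)$ almost everywhere for every ergodic measure.}
\end{example}

\section{Obstructions to realization from Kolmogorov complexity}

By a \emph{model} of a probability preserving $\Z^d$ action we mean an action on a compact manifold, with an invariant Borel probability measure, of which the given action is a measurable factor. This includes isomorphic realizations. The measure may be singular, and the dimension is arbitrary.

\begin{theorem}[Obstructions to realization]\label{real}
Let $d\ge2$.
\begin{enumerate}
\item[(1)] There is a subshift of $\{0,1\}^{\Z^d}$ with $2^{o(n)}$ patterns on $\Lambda_n$ such that none of its invariant probability measures has a $C^{1+\beta}$ model for any $\beta>0$.
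\item[(2)] There is a free, minimal, uniquely ergodic, volume preserving $C^\infty$ action of $\Z^d$ on a closed manifold of dimension $d+4$ that has no real-analytic model, and no Gevrey model of any order.
\item[(3)] For every $s>1$ and every integer $k\ge1$ there is a uniquely ergodic volume preserving action of Gevrey order $s$, on a closed manifold of dimension $k+d+3$, such that each of its models of Gevrey order $s'\ge1$ has dimension at least $sk/s'$.
\end{enumerate}
\end{theorem}
\pf A partition of the given system lifts to a partition of a model with the same names. A property of names that holds almost everywhere also holds almost everywhere for almost every ergodic component of the model. So the upper bounds of Section 3 apply to the given system.

For (1), take $\theta_j=1/j$ in Lemma \ref{morse}. By (a) there are $2^{o(n)}$ patterns. By (b), every point $\omega$ satisfies
$$
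 \sum_j\frac{\K_{\eps_0}(\omega\upharpoonright\Lambda_{n_j})}{\rr(n_j)}=\infty .
$$
A $C^{1+\beta}$ model would contradict (\ref{sum}).

For (2), take $\theta_n=1/\log n$ in Theorem \ref{main}(2). The complexity is at least $n^d/(\log n)^d$ for infinitely many $n$. Since $\gamma<d$, Theorem \ref{gev}(1) excludes every Gevrey model.

For (3), take $\theta_n=1/\log n$ in Theorem \ref{gev}(2). A model of order $s'$ and dimension $m$ forces $\gamma(sk)\le\gamma(s'm)$. Hence $sk\le s'm$.
\epf

\begin{remark}
{\rm The subshift in (1) satisfies the condition of Katok and Thouvenot \cite{KT}, and its slow entropy at the scale $2^{cn}$ even vanishes. It has few patterns, but each large pattern is hard to describe. A similar contrast, for resource-bounded complexity, was used by Destombes and Romashchenko \cite{DR} to obstruct soficity of effective subshifts. By \cite{LT}, none of the three statements of Theorem \ref{real} holds for $d=1$.}
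\end{remark}

\end{document}
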